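# Propensity Formation-Containment Control over Any Known Directed Graph with Sublinear Communication per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract—** In propensity formation-containment control, each follower tracks a prescribed weighted average of the leaders that can reach it. The existing design relays every leader's signal separately. This paper asks how many signals an agent really has to broadcast. The observers considered are stable, linear, time-invariant and asymptotically exact, the links are noiseless, and the fixed graph and the models are known to the designer. On every directed graph with $\nu$ agents, $O(\nu\log\log\nu/\log\nu)$ signals per agent suffice, even for fully heterogeneous leaders. A family of networks with transit leaders is solved exactly and needs $\Omega(\nu/\log\nu)$ signals for constant scalar formations. The worst case is thus determined up to a factor $O(\log\log\nu)$. For $M$ formation leaders and any number of followers, the worst case lies between $\lfloor M/2\rfloor\ln2$ and $\lceil M/2\rceil+2$.

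## I. Introduction

Formation-containment control asks the leaders of a multi-agent system (MAS) to hold a formation while the followers enter its convex hull. In classical containment protocols, a follower mixes the values of its neighbors and passes on one vector [2]. Communication is cheap, but the graph Laplacian decides where the follower ends up.

Later designs give the followers more information. Mazouchi et al. [3] handle nonidentical leaders by letting each follower observe every leader that influences it. Cao, Wang and Liu [1] introduce propensity formation-containment control (PFCC), in which the weights come from factors announced by the leaders. Their influential transit formation leaders (ITFLs) forward the signals of leaders that cannot reach the followers directly. With $M$ formation leaders, one agent may then broadcast $M$ formation signals at every step.

Yet a follower needs only one weighted sum. The obstacle to relaying sums is double counting: $s_1+s_2$ and $s_2+s_3$ do not determine $s_1+s_2+s_3$. This obstacle is known from sum-networks, where every terminal demands the same sum. Ramamoorthy and Langberg [4] show that one signal per link suffices on acyclic graphs with two sources, and that it can fail with three. Applied to pairs of leaders, their code gives $\lceil M/2\rceil$ signals for PFCC on acyclic graphs. Rai and Dey [5] show that sum-networks can encode arbitrary multiple-unicast problems. Recent work treats prescribed linear functions on three-layer networks with one sink [6]. Reachability sets can be summarized by short randomized sketches [7], but these give only approximate answers.

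This paper asks: *what is the communication cost of replacing Laplacian weights by propensity weights?* To our knowledge, no bound sublinear in the network size was known for exact computation on general graphs. Call one broadcast vector a *channel*. For stable linear time-invariant observers on a known graph, with known models and noiseless links, the contributions are as follows.

1) Every directed graph with $\nu$ agents admits an exact observer with $O(\nu\log\log\nu/\log\nu)$ channels per agent. If the number $N$ of followers is at most $M^{1+o(1)}$, then $o(M)$ channels suffice.

2) An explicit family of networks with ITFLs needs $\Omega(\nu/\log\nu)$ channels for the worst leader dynamics. Its exact requirement is determined.

3) On every graph, with or without cycles, $\lceil\min(M,N)/2\rceil+2$ channels suffice. With exponentially many followers, $\lfloor M/2\rfloor\ln2$ channels can be necessary, so some restriction on $N$ is needed in 1).

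Section II states the problem. Section III gives the controller, the upper bounds and the lower bounds. Section IV contains examples, and Section V concludes.

## II. Preliminaries

### A. Notation

The directed graph $\mathcal G$ has vertex set $\mathcal V=\mathbb F\cup\mathbb L$, consisting of $N\ge1$ followers and $M\ge1$ formation leaders. Put $\nu=N+M$. The in-neighbors of $v$ form the set $\mathcal N_v$. Write $u\preceq v$ if there is a directed path from $u$ to $v$, possibly of length zero, and put
$$\Lambda(v)=\{q\in\mathbb L:q\preceq v\},\qquad \Lambda(Y)=\bigcup_{y\in Y}\Lambda(y).$$
For a follower $i$, the set $\Lambda(i)$ consists of its influential formation leaders in the sense of [1].

For $Q\subseteq\mathbb L$, the row vector $\mathbf 1_Q\in\mathbb R^M$ is the indicator of $Q$, and $\mathbb R^Q$ is the space of row vectors supported in $Q$. Write $e_q=\mathbf 1_{\{q\}}$. The spectral radius is $\rho(\cdot)$ and the pseudo-inverse is $(\cdot)^+$.

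### B. Background Knowledge

A *chain* is a sequence of distinct vertices $v_1\preceq v_2\preceq\cdots$. An *antichain* is a set in which no vertex reaches another. Besides the integral max-flow min-cut theorem, three classical results are used.

**Lemma 1** (Dilworth [8]). If every antichain in $H\subseteq\mathcal V$ has at most $\omega$ elements, then $H$ can be partitioned into at most $\omega$ chains.

For graphs with cycles, one first orders each strongly connected component linearly to obtain a partial order.

**Lemma 2** (Erdős–Ko–Rado [9]). Let $1\le a\le m/2$. A pairwise intersecting family of $a$-subsets of an $m$-set contains at most a fraction $a/m$ of all $a$-subsets.

**Lemma 3** (Tverberg [10]). Any family of at least $2d+1$ points in a real affine space of dimension $d-1$ can be split into three parts whose convex hulls have a common point.

### C. Problem Formulation

As in [1], the agents, the formation vectors and the tracking leader obey
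$$x_v(k+1)=A_vx_v(k)+B_vu_v(k),\quad h_q(k+1)=S_qh_q(k),\quad x^o(k+1)=A_0x^o(k),$$
with states in $\mathbb R^n$. Leader $q$ knows $h_q$ and its propensity factor $\vartheta_q>0$. Define
$$s_q=\vartheta_qh_q,\qquad \sigma_i=\sum_{q\in\Lambda(i)}s_q,\qquad \theta_i=\sum_{q\in\Lambda(i)}\vartheta_q .$$
PFCC means that, from all initial states,
$$x_q-h_q-x^o\to0\quad(q\in\mathbb L),\qquad x_i-\sum_{q\in\Lambda(i)}\frac{\vartheta_q}{\theta_i}x_q\to0\quad(i\in\mathbb F).\tag{1}$$

**Assumption 1.** The tracking leader, which is not counted in $\mathcal V$, has a directed path to every agent. Every follower has $\Lambda(i)\ne\emptyset$.

**Assumption 2.** Each $(A_v,B_v)$ is stabilizable, and $\rho(A_0),\rho(S_q)\le1$. The range of $B_v$ contains the columns of $A_0-A_v$. It also contains those of $S_q-A_v$, for $q=v$ if $v\in\mathbb L$ and for all $q\in\Lambda(v)$ if $v\in\mathbb F$.

**Assumption 3.** The graph is fixed and its links carry real numbers without noise. The designer knows the graph and the system matrices. Follower $i$ knows the constant $\theta_i$.

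**Remark 1.** Assumptions 1 and 2 follow from those of [1], and Algorithm 1 of [1] supplies $\theta_i$. Knowledge of the graph and the models is an additional assumption: the observers in [1] are adaptive, whereas those here are designed offline.

**Definition 1** (Exact Observer). An observer assigns a finite-dimensional linear time-invariant system to each agent $v$. Its inputs are the messages $m_u$, $u\in\mathcal N_v$, and also $s_v$ if $v\in\mathbb L$. Its message $m_v$ is a linear function of its state. Each follower also outputs a linear function $\hat\sigma_i$ of its state and inputs.

The observer is *exact* if the interconnection is Schur stable and $\hat\sigma_i-\sigma_i\to0$ for all followers and all initial conditions. It uses *$d$ channels* if $\dim m_v\le nd$ for all $v$.

**Problem 1.** Let $\kappa(\mathcal G)$ be the least $d$ such that an exact observer with $d$ channels exists for every $n$ and all $S_q$ with $\rho(S_q)\le1$. How large can $\kappa(\mathcal G)$ be?

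## III. Main Results

### A. From Relay Codes to PFCC Controllers

This subsection separates the dynamics from the combinatorial problem. Choose a polynomial $z^\ell-\sum_{j=1}^\ell p_jz^{\ell-j}$ that annihilates $A_0$ and every $S_q$. Define the predictor
$$(\mathcal P\zeta)(k)=\sum_{j=1}^\ell p_j\zeta(k-j).$$
Every linear combination $\zeta$ of $x^o$ and the $h_q$ satisfies $\zeta(k)=(\mathcal P\zeta)(k)$ for $k\ge\ell$.

**Proposition 1.** Under Assumptions 1–3, PFCC can be achieved with $\kappa(\mathcal G)+1$ channels per agent.

*Proof:* Fix a spanning tree rooted at the tracking leader. On the extra channel, each agent applies $\mathcal P$ to its parent's estimate of $x^o$. These estimates are exact after finitely many steps.

Put $r_q=x^o+h_q$ and $r_i=x^o+\sigma_i/\theta_i$. With an exact observer, every agent has an estimate $\hat r_v$ such that $\hat r_v-r_v\to0$. Choose $K_v$ with $A_v+B_vK_v$ Schur, and apply the causal control
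$$u_v(k)=K_v\big(x_v(k)-\hat r_v(k)\big)+B_v^+\big((\mathcal P\hat r_v)(k+1)-A_v\hat r_v(k)\big).$$
By Assumption 2, $r_v(k+1)-A_vr_v(k)$ lies in the range of $B_v$. Hence $\delta_v=x_v-r_v$ satisfies $\delta_v(k+1)=(A_v+B_vK_v)\delta_v(k)+o(1)$, and so $\delta_v\to0$. Since $r_i=\sum_{q\in\Lambda(i)}(\vartheta_q/\theta_i)r_q$, (1) follows. ∎

**Definition 2** (Relay Code). A relay code of width $d$ gives each agent at most $d$ scalar variables, also called channels, subject to
$$m=Fm+Gs,\qquad s\in\mathbb R^M,\qquad \rho(F)<1.$$
The equation for a channel of $v$ may use only channels of in-neighbors of $v$, and $s_v$ if $v\in\mathbb L$.

Put $\Phi=(I-F)^{-1}G$. Let $\mathcal W_v$ be the span of the rows of $\Phi$ that belong to $v$. Let $\mathcal I_v$ be the sum of the spaces $\mathcal W_u$, $u\in\mathcal N_v$, together with $\mathbb Re_v$ if $v\in\mathbb L$. Write $\mathcal I(P)=\sum_{v\in P}\mathcal I_v$. The code is *complete* if $\mathbf 1_{\Lambda(i)}\in\mathcal I_i$ for every follower $i$.

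Thus $\mathcal W_v$ describes what $v$ sends, $\mathcal I_v$ describes what it hears, and $\mathcal W_v\subseteq\mathcal I_v$.

**Lemma 4.** If for every $\varepsilon>0$ there is a complete code of width $d$ with $\rho(F)<\varepsilon$, then $\kappa(\mathcal G)\le d$.

*Proof:* Choose a code with $\rho(F)\sum_j|p_j|<1$ and run
$$m=\mathcal P\big[(F\otimes I_n)m+(G\otimes I_n)s\big].\tag{2}$$
Each agent stores the last $\ell$ values of its part of the bracket. An eigenvalue $z$ of this system satisfies $z^\ell=\lambda\sum_jp_jz^{\ell-j}$ for some eigenvalue $\lambda$ of $F$. If $|z|\ge1$, this gives $1\le\rho(F)\sum_j|p_j|$, a contradiction. So the system is Schur stable.

The signal $(\Phi\otimes I_n)s$ solves (2) for $k\ge\ell$. Hence $m-(\Phi\otimes I_n)s\to0$. By completeness, a fixed linear combination of the inputs of follower $i$ tracks $\sigma_i$. ∎

If $a\in\mathcal I_v$, we may give $v$ a new channel whose row in $\Phi$ is $a$. This appends a row and a zero column to $F$, so it changes neither $\rho(F)$ nor the old rows of $\Phi$. Repeating the step gives two operations.

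- **Gathering.** Let $T$ be a tree directed toward its root $w$, and let $a\in\mathcal I(T)$. Passing partial sums toward $w$ achieves $a\in\mathcal I_w$. It costs one channel at each vertex of $T\setminus\{w\}$.
- **Flooding.** Let $w\in U$ reach every vertex of $U$ within $U$, and let $a\in\mathcal I_w$. Copying along a tree achieves $a\in\mathcal W_u$ for all $u\in U$. It costs one channel at each vertex of $U$.

### B. Observers with Few Channels

All the constructions start from a generic code. Fix an integer $D\ge1$ and a nonempty set $P\subseteq\mathcal V$. A *$P$-flow* is a family of simple paths, possibly of length zero, such that:

- the paths start at distinct formation leaders;
- each path meets $P$ exactly in its last vertex;
- each vertex outside $P$ lies on at most $D$ paths.

Let $f(P)$ be the largest size of a $P$-flow. Let $R(X,P)$ be the set of formation leaders with a path to $P$ that avoids $X$. The max-flow min-cut theorem with vertex capacities gives
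$$f(P)=\min_{X\subseteq\mathcal V\setminus P}\big(D|X|+|R(X,P)|\big).\tag{3}$$
The next lemma adapts the algebraic argument of Koetter and Médard [11] to small real gains.

**Lemma 5.** For every $\varepsilon\in(0,1)$ there is a code of width $D$ with $\rho(F)<\varepsilon$ such that, for every nonempty $P$,

1) $\dim\mathcal I(P)=f(P)$;

2) $\mathbb R^{R(X,P)}\subseteq\mathcal I(P)$ for every minimizer $X$ of (3).

*Proof:* Give every agent $D$ channels and regard the permitted entries of $F$ and $G$ as variables. Fix $P$ and copy each leader's signal along its path in a maximum $P$-flow, using separate channels. For this choice $F$ is nilpotent and $\dim\mathcal I(P)\ge f(P)$. So some minor of order $f(P)$ of the generators of $\mathcal I(P)$ is a nonzero rational function of the variables.

The product of these minors over all $P$ is nonzero somewhere in the open set $\|F\|_\infty<\varepsilon$. At such a point, $\dim\mathcal I(P)\ge f(P)$ for all $P$.

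Let $X$ minimize (3), and let $U$ be the set of vertices with a path to $P$ avoiding $X$. Every in-neighbor of a vertex of $U$ lies in $U\cup X$. Therefore
$$\Phi_U=F_{UU}\Phi_U+F_{UX}\Phi_X+G_U .$$
Since $\|F_{UU}\|_\infty<1$, we can solve for $\Phi_U$. This gives
$$\mathcal I(P)\subseteq\sum_{x\in X}\mathcal W_x+\mathbb R^{R(X,P)}.$$
The right side has dimension at most $f(P)$, so the two spaces are equal. Both claims follow. ∎

The next lemma shows that a few paths hear everything that a whole region hears. It also shows that the leaders they cannot decode lie upstream of a few boundary vertices.

**Lemma 6.** Use the code of Lemma 5. Let $w\in P$, and suppose that every vertex of $P$ reaches $w$ within $P$. Then there are a tree $T\subseteq P$ directed toward $w$ and a set $Y\subseteq\mathcal V\setminus P$ such that

1) $T$ is a union of at most $2\lceil M/D\rceil$ directed paths;

2) $|Y|<M/D$, and every vertex of $Y$ has an out-neighbor in $T$;

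3) $e_q\in\mathcal I(T)$ for all $q\in\Lambda(w)\setminus\Lambda(Y)$.

Consequently, gathering along $T$ achieves $\mathbf 1_{\Lambda(w)}\in\mathcal I_w$ in any extension of the code that satisfies
$$\mathbf 1_{\Lambda(Y)}\in\sum_{y\in Y}\mathcal W_y.\tag{4}$$

*Proof:* Fix a spanning tree of $P$ directed toward $w$. Take a maximum $P$-flow and prolong each path to $w$ along this tree. Let $T_0$ consist of $w$ and the vertices of $P$ that lie on more than $D$ prolonged paths. Then $T_0$ is a subtree containing $w$.

No path contains two leaves of $T_0$, and there are at most $M$ paths. So either $T_0=\{w\}$ or $T_0$ has fewer than $M/D$ leaves. In both cases $T_0$ is a union of at most $\lceil M/D\rceil$ directed paths.

Stopping each prolonged path at its first vertex in $T_0$ gives a $T_0$-flow. Hence $f(T_0)\ge f(P)$. Since $\mathcal I(T_0)\subseteq\mathcal I(P)$, Lemma 5 gives $\mathcal I(T_0)=\mathcal I(P)$.

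Choose a minimizer $X$ of (3) of least cardinality. If $X\neq\emptyset$, its cost is strictly below the cost of $\emptyset$, which is at most $M$. So $|X|<M/D$ in either case.

Each $x\in X$ has a path to $P$, since otherwise removing $x$ from $X$ would lower the cost. Let $y(x)$ be the vertex just before this path first enters $P$, and put $Y=\{y(x):x\in X\}$. Obtain $T$ from $T_0$ by adding the tree paths from these entry vertices to $w$. Then 1) and 2) hold.

We have $\Lambda(X)\subseteq\Lambda(Y)\subseteq\Lambda(w)$. A leader in $\Lambda(w)\setminus\Lambda(Y)$ therefore reaches $P$ but not $X$, so it belongs to $R(X,P)$. Lemma 5 gives 3). Finally, 2), 3) and (4) imply
$$\mathbf 1_{\Lambda(w)}=\mathbf 1_{\Lambda(Y)}+\sum_{q\in\Lambda(w)\setminus\Lambda(Y)}e_q\in\mathcal I(T).\qquad∎$$

**Theorem 1.** Every directed graph satisfies $\kappa(\mathcal G)\le\lceil\min(M,N)/2\rceil+2$.

*Proof:* Start from Lemma 5 with $D=\lceil M/2\rceil$. We arrange $\mathbf 1_{\Lambda(v)}\in\mathcal W_v$ for every $v$, treating the strongly connected components in topological order.

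Apply Lemma 6 to a component $P$ and any $w\in P$. Then $Y$ is empty or is a single vertex of an earlier component, so (4) holds. Gather $\mathbf 1_{\Lambda(w)}$ at $w$ and flood it through $P$. All vertices of $P$ have the same leader set, and each has received at most two new channels. The final width is at most $\lceil M/2\rceil+2$.

For the bound in $N$ we use code reversal, as in [5]. Reverse all edges and exchange leaders and followers. The construction above, which needs no connectivity assumption, gives a code $(F,G)$ of width $\lceil N/2\rceil+2$ on the reversed graph. It also gives a matrix $C$, with row $q$ supported on the channels of $q$, such that the $(q,i)$ entry of $C(I-F)^{-1}G$ is the indicator of $q\preceq i$ in $\mathcal G$.

Now $(F^T,C^T)$ is a code on $\mathcal G$ with the same width and spectral radius. Row $i$ of $G^T(I-F^T)^{-1}C^T$ is $\mathbf 1_{\Lambda(i)}$, and row $i$ of $G^T$ is supported on the channels of $i$. So this code is complete. Lemma 4 applies to both codes. ∎

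A smaller $D$ requires (4) for larger sets $Y$. This is affordable when all such sets lie in a few chains. The proof borrows chain compression from reachability indexing [12] and the tabulation of small subsets from [13].

**Lemma 7.** Let $H\subseteq\mathcal V$ be a union of at most $\omega$ disjoint chains, and let $c,t\ge1$ be integers. By gathering and flooding, any code can be extended so that (4) holds for all $Y\subseteq H$ with $|Y|\le c$. The number of new channels per agent is at most
$$\omega(t-1)+2c\,(1+\omega+\omega M/t)^c .$$

*Proof:* Cut each chain into maximal segments on which $\lfloor|\Lambda(v)|/t\rfloor$ is constant. Each chain has at most $1+M/t$ segments. Call the first vertex of a segment its *anchor*, and let $a(v)$ be the anchor of the segment containing $v$.

*Step 1: leaders gained within a segment.* Consider a segment with first vertex $a$ and last vertex $a'$. The set $\Lambda(a')\setminus\Lambda(a)$ has at most $t-1$ elements. For each $q$ in it, flood $e_q$ from $q$ through $\{u:q\preceq u\preceq a'\}$.

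Since $q\not\preceq a$, this uses only vertices of $\{u:u\preceq a',\ u\not\preceq a\}$. These sets are disjoint for different segments of one chain, because a vertex that reaches $a'$ reaches every later anchor. Doing this for all segments therefore costs at most $\omega(t-1)$ channels per agent. Afterwards,
$$e_q\in\mathcal W_v\quad\text{for all }v\in H,\ q\in\Lambda(v)\setminus\Lambda(a(v)).\tag{5}$$

*Step 2: sets of anchors.* There are at most $(1+\omega+\omega M/t)^c$ sets $Z$ of at most $c$ anchors. For each one, partition $\Lambda(Z)$ into possibly empty sets $Q_{Z,z}\subseteq\Lambda(z)$, $z\in Z$. Gather $\mathbf 1_{Q_{Z,z}}$ at $z$ along a tree spanning $\{u:u\preceq z\}$. Then flood it through $\{u:z\preceq u\}$. Each $Z$ costs at most $2c$ channels per agent.

Given $Y$, put $Z=a(Y)$. Then
$$\mathbf 1_{\Lambda(Y)}=\sum_{z\in Z}\mathbf 1_{Q_{Z,z}}+\sum_{q\in\Lambda(Y)\setminus\Lambda(Z)}e_q .$$
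By Step 2 and (5), each term belongs to $\mathcal W_y$ for some $y\in Y$. ∎

Algorithm 1 gives each follower its own gathering tree and avoids vertices that are already heavily used. Its parameters are integers $c\ge1$ and $\mu\ge M$, from which we set
$$\beta=\lceil N/\mu\rceil,\qquad D=\lceil\mu/c\rceil,\qquad \omega=2c^2\beta,\qquad t=\lceil\mu/(c\omega)\rceil .$$

**Algorithm 1** (Offline construction of a complete relay code).

1. Install the code of Lemma 5. Give each vertex a counter, initially zero. Call a vertex *full* when its counter equals $D$.
2. Take the followers $i$ one at a time. Let $P_i$ be the set of vertices with a path to $i$ on which no vertex other than $i$ is full. Obtain $(T_i,Y_i)$ from Lemma 6 with $P=P_i$ and $w=i$. Add one to each counter in $T_i\setminus\{i\}$.
3. Let $H$ be the final set of full vertices. Apply Lemma 7 to $H$.
4. For each follower $i$, gather $\mathbf 1_{\Lambda(i)}$ along $T_i$.

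**Theorem 2.** For every directed graph and all integers $c\ge1$ and $\mu\ge M$,
$$\kappa(\mathcal G)\le\frac{3\mu}{c}+2+2c\,\big(8c^5\lceil N/\mu\rceil^2\big)^c .\tag{6}$$
In particular, uniformly over all graphs with $\nu$ agents,
$$\kappa(\mathcal G)\le(15+o(1))\frac{\nu\ln\ln\nu}{\ln\nu}.\tag{7}$$
Moreover, $\kappa(\mathcal G)=o(M)$ along any sequence of graphs with $M\to\infty$ and $N\le M^{1+o(1)}$.

*Proof:* In Step 2, no vertex of $P_i\setminus\{i\}$ is full, so no counter ever exceeds $D$. A vertex of $Y_i$ lies outside $P_i$ and has an out-neighbor in $P_i$, so it is full. Since $M/D\le c$, we have $Y_i\subseteq H$ and $|Y_i|\le c$. For the same reason, $T_i$ is a union of at most $2c$ directed paths.

Let $H'\subseteq H$ be an antichain. A directed path contains at most one vertex of $H'$, so each tree contains at most $2c$ of them. Each vertex of $H'$ lies in at least $D$ trees. Therefore
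$$|H'|\le 2cN/D\le 2c^2N/\mu\le\omega .$$
By Lemma 1, $H$ is a union of at most $\omega$ disjoint chains. So Step 3 is valid and gives (4) for every $Y_i$. By Lemma 6, Step 4 is valid and makes the code complete.

Steps 1 and 4 each cost at most $D\le\mu/c+1$ channels per agent. For Step 3, we have $\omega(t-1)\le\mu/c$. Since $\omega\ge2$, we also have
$$1+\omega+\omega M/t\le1+\omega+c\omega^2\le2c\omega^2=8c^5\beta^2 .$$
The spectral radius is that of Step 1 and can be made arbitrarily small. Lemma 4 now gives (6).

For (7), take $\mu=\nu$ and $c=\lfloor\ln\nu/(5\ln\ln\nu)\rfloor$. For large $\nu$ we have $8c^5\le\frac12(\ln\nu)^5$. The last term of (6) is then at most $2c\,2^{-c}\nu=o(\nu/c)$.

For the final claim, take $\mu=M$ and fix $c$. The last term of (6) is $M^{o(1)}$, so $\limsup\kappa(\mathcal G)/M\le3/c$. This holds for every $c$. ∎

**Remark 2.** The observer gains do not depend on the propensity factors. When the factors change, only the divisors $\theta_i$ have to be updated.

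**Remark 3.** Theorem 2 is an asymptotic statement, and it improves on Theorem 1 only for extremely large networks. Neither theorem optimizes the observer order or the conditioning of the gains.

### C. Lower Bounds

The graphs in this subsection are acyclic and, as in [1], have no edge from a follower to a leader. The tracking leader is linked to every formation leader. All lower bounds already hold for constant scalar formations.

**Lemma 8.** Let $\mathcal G$ be acyclic, and consider an exact observer with $d$ channels for $n=1$ and $S_q=1$. Then there are subspaces $\mathcal W_v\subseteq\mathbb R^{\Lambda(v)}$ of dimension at most $d$ such that $\mathbf 1_{\Lambda(i)}\in\sum_{u\in\mathcal N_i}\mathcal W_u$ for every follower $i$.

*Proof:* The state matrix of the interconnection is block triangular, so each agent's own state matrix is Schur. For constant $s\in\mathbb R^M$, the limiting outputs of an agent are therefore linear functions of its limiting inputs. By induction along the graph, $m_v\to\Phi_vs$ for a matrix $\Phi_v$ with at most $d$ rows, all in $\mathbb R^{\Lambda(v)}$. Let $\mathcal W_v$ be its row space. Exactness says that the limiting output of follower $i$ is $\mathbf 1_{\Lambda(i)}s$ for all $s$, which gives the claim. ∎

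Define a graph $\mathcal B_b$ as follows. For each nonempty $J\subseteq\{1,\dots,b\}$ there is a leader $q_J$ and a follower $i_J$. If $|J|\ge2$, then $q_J$ sends to $q_{\{j\}}$ for every $j\in J$. Follower $i_J$ hears exactly the leaders $q_{\{j\}}$ with $j\in J$. Thus the $b$ leaders $q_{\{j\}}$ carry all transit traffic.

**Theorem 3.** For every $b\ge1$,
$$\kappa(\mathcal B_b)=\left\lceil\frac{2^b-1}{b}\right\rceil .$$
For every $\nu\ge2$, some graph with $\nu$ agents has $\kappa(\mathcal G)\ge(\nu-1)/(4\log_2\nu)$.

*Proof:* Leader $q_L$ reaches $i_J$ exactly when $J\cap L\ne\emptyset$. By inclusion–exclusion, the indicator of this event equals
$$\sum_{\emptyset\ne Q\subseteq J\cap L}(-1)^{|Q|+1}.\tag{8}$$
Hence the matrix with rows $\mathbf 1_{\Lambda(i_J)}$ has the classical factorization $E\Delta E^T$. Here $E_{J,Q}$ is the indicator of $Q\subseteq J$, and $\Delta$ is diagonal with entries $\pm1$. Ordering the sets by size makes $E$ unit triangular, so the rank is $2^b-1$.

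By Lemma 8, all these rows lie in the sum of $b$ spaces of dimension at most $\kappa(\mathcal B_b)$. This proves the lower bound.

For the upper bound, put $z_Q=\sum_{L\supseteq Q}s_{q_L}$. If each $q_L$ with $|L|\ge2$ broadcasts its own signal, then $q_{\{j\}}$ can form $z_Q$ whenever $j\in Q$.

Sharing each nonempty $Q$ equally among its elements gives every $j$ the load $(2^b-1)/b$, by symmetry. By flow integrality, each $Q$ can be assigned to one of its elements so that no load exceeds $\lceil(2^b-1)/b\rceil$. Let that transit leader broadcast $z_Q$. Follower $i_J$ then hears $z_Q$ for all nonempty $Q\subseteq J$, and (8) gives
$$\sigma_{i_J}=\sum_{\emptyset\ne Q\subseteq J}(-1)^{|Q|+1}z_Q .$$
This code has $\rho(F)=0$, so Lemma 4 applies.

Given $\nu$, take the largest $b$ with $2(2^b-1)\le\nu$. Pad $\mathcal B_b$ with followers that hear $q_{\{1\}}$. The rank argument is unchanged, and $2^b-1\ge(\nu-1)/4$ while $b\le\log_2\nu$. ∎

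With many followers, the $o(M)$ bound fails. Define $\mathcal U_M$ as follows. For each nonempty $J\subseteq\mathbb L$, a follower $u_J$ hears exactly the leaders in $J$. For each pair $J,L$, including $J=L$, another follower hears exactly $u_J$ and $u_L$.

Call a relay code *topology-free* if there are vectors $\gamma_q\in\mathbb R^d$ such that every agent $v$ sends $\sum_{q\in\Lambda(v)}\gamma_qs_q$. Relaying each leader separately is the case in which the $\gamma_q$ are the unit vectors of $\mathbb R^M$.

**Theorem 4.** Let $M\ge2$ and $g=\lceil M/2\rceil$. Then
$$\kappa(\mathcal U_M)\ge\sum_{j=1}^{g}\frac{M-g}{M-j}\ge\lfloor M/2\rfloor\ln2 .\tag{9}$$
The least width of a complete topology-free code on $\mathcal U_M$ is exactly $\lceil M/2\rceil$.

*Proof:* Write $\mathcal W_J$ for the space of $u_J$ in Lemma 8. We have $\mathbf 1_J\in\mathcal W_J$ and $\mathbf 1_{J\cup L}\in\mathcal W_J+\mathcal W_L$. Hence
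$$\mathbf 1_{J\cap L}=a+a',\qquad a\in\mathcal W_J,\quad a'\in\mathcal W_L.\tag{10}$$
Comparing coordinates in $J\setminus L$ and $L\setminus J$ shows that $a$ and $a'$ are both supported in $J\cap L$.

Fix $q\in Q\subseteq\mathbb L$ with $|Q|=j\le g$. Call a $g$-set $J\supseteq Q$ *good for $(Q,q)$* if $\mathcal W_J\cap\mathbb R^Q$ contains a vector with nonzero $q$-coordinate. By (10), if two $g$-sets intersect exactly in $Q$, at least one of them is good.

So the sets $J\setminus Q$ with $J$ not good are pairwise intersecting. Since $2(g-j)\le M-j$, Lemma 2 shows for $j<g$ that the good fraction is at least
$$1-\frac{g-j}{M-j}=\frac{M-g}{M-j}.$$
For $j=g$ the same bound holds, because $\mathbf 1_Q\in\mathcal W_Q$.

Choose distinct leaders $q_1,\dots,q_g$ uniformly at random. Put $Q_j=\{q_1,\dots,q_j\}$ and $J=Q_g$. The dimension of $\mathcal W_J\cap\mathbb R^{Q_j}$ rises by one at step $j$ exactly when $J$ is good for $(Q_j,q_j)$. Taking expectations gives the first inequality in (9). The second follows from $M-g=\lfloor M/2\rfloor$ and
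$$\sum_{m=M-g}^{M-1}\frac1m\ge\ln\frac{M}{M-g}\ge\ln2 .$$

Now take a complete topology-free code of width $d$, and let $\Gamma$ have columns $\gamma_q$. The follower that hears only $u_{\mathbb L}$ recovers $\sum_qs_q$ from $\Gamma s$. So some linear functional equals one on every $\gamma_q$, and these points lie in an affine space of dimension $d-1$.

Suppose that $M\ge2d+1$. Lemma 3 gives disjoint sets $L_1,L_2,L_3$ and probability vectors $\lambda_1,\lambda_2,\lambda_3$ supported on them, with $\Gamma\lambda_1=\Gamma\lambda_2=\Gamma\lambda_3$. Take $s=\lambda_1+\lambda_2-\lambda_3$. Then $u_{L_1\cup L_3}$ and $u_{L_2\cup L_3}$ both send zero, but the follower that hears them must output one. This contradiction proves $d\ge\lceil M/2\rceil$.

The two-source code of [4] attains this width on every acyclic graph. Split the leaders into $\lceil M/2\rceil$ groups of size at most two. For each group, let $v$ send the sum over the members that lie in $\Lambda(v)$. By induction along the graph, $v$ either hears this sum or hears each of its terms. ∎

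**Remark 4.** These lower bounds concern the observers of Definition 1 and the worst leader dynamics. They are not claimed for every choice of $S_q$, or for time-varying protocols, which can trade channels for delay.

## IV. Examples

The values below are exact calculations.

On $\mathcal B_3$, the three transit leaders can broadcast $(z_1,z_{12},z_{123})$, $(z_2,z_{23})$ and $(z_3,z_{13})$. Indexing each leader by its subset, take
$$(s_1,s_2,s_3,s_{12},s_{13},s_{23},s_{123})=(1,2,3,4,5,6,7).$$
The messages are $(17,11,7)$, $(19,13)$ and $(21,12)$. Follower $i_{\{1,2\}}$ computes $17+19-11=25$, the sum of all signals except $s_3$. Follower $i_{\{1,2,3\}}$ computes $57-36+7=28$.

The saving grows with the network:

| $b$ | Agents $\nu$ | One channel per leader, $2^{b-1}$ | Optimum $\kappa(\mathcal B_b)$ |
|---|---|---|---|
| 3 | 14 | 4 | 3 |
| 4 | 30 | 8 | 4 |
| 6 | 126 | 32 | 11 |
| 10 | 2046 | 512 | 103 |

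For six formation leaders, the number used in the example of [1], the sum in (9) is $3(\frac15+\frac14+\frac13)=\frac{47}{20}>2$. Pairing uses three channels. So three is the exact worst case over acyclic graphs with six formation leaders.

## V. Conclusions

For exact linear time-invariant observers on a known graph with known models, the worst-case cost of propensity weights satisfies
$$\frac{\nu-1}{4\log_2\nu}\le\max_{|\mathcal V|=\nu}\kappa(\mathcal G)\le(15+o(1))\frac{\nu\ln\ln\nu}{\ln\nu}.$$
One more channel gives the full PFCC controller. Relaying each leader separately is therefore wasteful by an unbounded factor in the worst case, although nearly linear communication can be unavoidable.

Two gaps remain open: the factor $\log\log\nu$ above, and the coefficient of $M$ for unrestricted $N$, which lies between $(\ln2)/2$ and $1/2$.
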